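\documentclass[letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,xspace}

\newcommand{\llm}{\textsf{GenAI}\xspace}
\newcommand{\forum}{\textsf{Forum}\xspace}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Ulo}{\underline{U}}
\newcommand{\Uhi}{\overline{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\begin{proof}[\textnormal{\textbf{Proof of #1}}]}{\end{proof}}
\newenvironment{sketch}[1]{\begin{proof}[\textnormal{\textbf{Proof sketch of #1}}]}{\end{proof}}

\title{The Worst-Case Severity of Braess's Paradox of Generative AI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taitler and Ben-Porat showed that a Generative AI (GenAI) platform that schedules its training to maximize revenue can leave users worse off than a human forum alone would. We determine, in their model, for which parameters this can happen and how large the loss can be. First, for every finite positive user sensitivity $\beta$, every positive training cost, and all peak utilities of the two platforms, we compute the worst-case long-run welfare exactly. This gives a necessary and sufficient condition for a persistent paradox to be possible, and the exact cost at which its severity becomes unbounded. Then, we hold the forum fixed. For the linear forum of the original paper and any fixed positive cost, the worst-case factor by which welfare falls is $(1+o(1))\beta/\ln\beta$. We also find the limiting welfare of every fixed instance without ties as $\beta\to\infty$. Finally, we characterize the training subsidies that rule out persistent harm.
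\end{abstract}

\section{Introduction}
Many questions that once went to Stack Overflow now go to a Generative AI (GenAI) system \cite{delrio}. The two services age differently. A forum is useful as long as many people take part in it, whereas a trained model grows stale unless its owner pays to train it again. Once the forum has emptied, the owner has less reason to pay.

Taitler and Ben-Porat \cite{TB} formalized this tension. In their model, a platform called \llm chooses when to train, a passive platform called \forum has a network effect, and users split between them by a softmax rule with sensitivity $\beta$. Their main theorem is an analog of Braess's paradox \cite{braess}: in some instance, revenue-maximizing training gives users less welfare than they would have without \llm.

That theorem asserts existence. In the instance that proves it, the cost of training grows with the horizon, and one training costs at least as much as \llm can ever earn. Their instance with an unbounded Price of Anarchy also has an unbounded welfare loss, but it takes $\beta=\infty$. This leaves two questions. Given what training costs and how responsive users are, can the paradox occur? And if it can, how much can users lose?

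\paragraph{Our contribution}
We answer both questions exactly. Let $\kappa$ be the cost of one training divided by the income from serving all users for one round. Let $R^c(0)$ be the utility of a freshly trained \llm, let $R^s(0)$ be the utility of \forum when everyone uses it, and let $\sigma(z)=1/(1+e^{-z})$.

\begin{theorem}[Severity of the paradox]\label{thm:intro}
Fix $\beta,\kappa\in(0,\infty)$ and $R^c(0)>R^s(0)>0$. Over all instances with these four values, the infimum of the long-run welfare per round under revenue-maximizing training is $W/\beta$, where
\[
W=\min_{0\le H\le \beta R^s(0)}\Big\{H+\pi_H\ln\frac{\pi_H}{1-\pi_H}\Big\},
\qquad
\pi_H=\max\Big\{\tfrac12,\ \sigma\big(\beta R^c(0)-H\big)-\kappa\Big\}.
\]
Hence users can lose a constant amount per round if and only if $W<\beta R^s(0)$. They can lose a fraction of their welfare arbitrarily close to one if and only if $\kappa\ge\sigma(\beta R^c(0))-\frac12$.
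\end{theorem}

The lower bound requires no Lipschitz or contraction assumption. It also requires no description of the optimal scheme, which need not be cyclic \cite{TB}. The matching instances do not depend on the horizon, and \llm makes a long-run profit in them if maintenance costs at most a quarter of its full income.

Secondly, we ask what happens when the utility functions are not both adversarial. For the forum $R^s(p)=1-p$ and any fixed $\kappa$, the worst-case factor by which welfare falls is $(1+o(1))\beta/\ln\beta$ as $\beta\to\infty$. This follows from bounds for general Lipschitz forums (Theorem~\ref{thm:forum}). When both functions are fixed and there are no ties, we compute the limit of the long-run welfare as $\beta\to\infty$ (Theorem~\ref{thm:instance}).

Thirdly, we consider a regulator who subsidizes training. For a fixed Lipschitz forum, a fixed $R^c(0)$ and large $\beta$, the value of $\kappa$ at which a persistent paradox becomes possible is within a factor of $3$ of $e^{-\beta(R^s(0)-R^s(1))}$.

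\subsection{Related Work}
The closest work is \cite{TB}, whose model we use unchanged. Our Lemma~\ref{lem:extra} rests on the monotonicity of the user dynamics observed there, and the second part of Theorem~\ref{thm:forum} uses a local version of their contraction argument. Later papers study remedies in other models, namely selective response \cite{TB2} and collaboration with the forum \cite{fono}. Welfare losses from AI have also been derived from algorithmic monoculture \cite{KR}, model collapse \cite{baumann}, and weakened incentives to learn \cite{AKO}. We know of no earlier tight bound on the welfare of revenue-maximizing training in the model of \cite{TB} with finite $\beta$.

Our questions come from selfish routing, where Roughgarden determined the worst-case severity of Braess's paradox \cite{R06} and showed that very simple networks attain the worst Price of Anarchy \cite{R03}. Our answer has a similar form: a static market is the worst case of the dynamic one.

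The economic forces are classical. A new technology can strand the users of an old network \cite{FS}, and a firm chooses quality with the marginal user in mind \cite{spence}. Logit choice with social interactions is studied in \cite{BD}. Our telescoping arguments use the standard potential method for average-reward problems.

\section{Model}\label{sec:model}
We recall the model of \cite{TB} and introduce our notation.

\paragraph{\llm}
There are $T$ rounds. A \emph{training scheme} is a vector $\x\in\{0,1\}^T$ with $x_1=1$, where $x_t=1$ means that \llm trains in round $t$. The \emph{age} in round $t$ is $\gamma_t=t-\max\{s\le t:x_s=1\}$, and users of \llm receive utility $R^c(\gamma_t)$. If $p_t$ is the proportion of such users, the revenue is
\[
V(\x)=\frac1T\sum_{t=1}^T\big(rp_t-c_m-c_{train}x_t\big),
\]
where $r,c_{train}>0$ and $c_m\ge0$. A scheme is \emph{optimal} if it maximizes $V$. The scheme $\x^0$ trains only in round $1$, and the \emph{$K$-cyclic} scheme trains in rounds $1,K+1,2K+1,\dots$.

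\paragraph{\forum and user behavior}
Users of \forum receive utility $R^s(p_t)$. The proportion $p_1\in[0,1]$ is given, and
\[
p_{t+1}=\sigma\big(\beta R^c(\gamma_t)-\beta R^s(p_t)\big),\qquad 0<\beta<\infty.
\]
We use this formula to define $p_{T+1}$ as well. The welfare in round $t$ is $u_t=p_tR^c(\gamma_t)+(1-p_t)R^s(p_t)$, and $U(\x)=\sum_{t=1}^Tu_t$. Without \llm the welfare would be $TR^s(0)$. A scheme is \emph{socially harmful} if $U(\x)<TR^s(0)$, and \emph{socially beneficial} otherwise.

\paragraph{Assumptions}
The functions $R^c$ and $R^s$ are nonnegative and strictly decreasing, $R^s$ is differentiable, and $R^c(j)<R^s(0)<R^c(0)$ for some $j$. An \emph{instance} $I$ specifies all parameters except $T$.

\paragraph{Notation}
We measure cost in units of $r$ and utility in units of $1/\beta$:
\[
\kappa=c_{train}/r,\qquad g=\beta R^c,\qquad h=\beta R^s,\qquad A=g(0),\qquad B=h(0).
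\]
Along a scheme we write $g_t=g(\gamma_t)$, $h_t=h(p_t)$ and $d_t=g_t-h_t$. Then
\begin{equation}\label{eq:basic}
p_{t+1}=\sigma(d_t),\qquad \beta u_t=h_t+p_td_t\in[0,A],
\end{equation}
and a scheme is optimal exactly when it maximizes $\sum_t(p_t-\kappa x_t)$. We let $\ell(p)=\ln\frac p{1-p}$ be the inverse of $\sigma$, and put $\psi(p)=p\,\ell(p)$. Note that $\sigma'\le\frac14$ and $\ell'\ge4$.

\begin{definition}[Long-run welfare]
Let $\mathcal X_T$ be the set of optimal schemes of $I$ for horizon $T$. We define
\[
\Ulo(I)=\liminf_{T\to\infty}\min_{\x\in\mathcal X_T}\frac{U(\x)}T,
\qquad
\Uhi(I)=\limsup_{T\to\infty}\max_{\x\in\mathcal X_T}\frac{U(\x)}T.
\]
The \emph{Braess ratio} of $I$ is $R^s(0)/\Ulo(I)$. The instance has a \emph{persistent paradox} if $\Uhi(I)<R^s(0)$.
\end{definition}

\begin{example}\label{ex}
The running example of \cite{TB} has $R^c(j)=3\cdot2^{-j}$, $R^s(p)=1-p$, $\beta=1$ and $\kappa=0.504$. Keep $\beta=1$, $R^c(0)=3$ and $R^s(0)=1$, and let the functions otherwise vary. Our results give the following worst-case welfare per round, to be compared with $1$ in a world without \llm.
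\begin{center}
\begin{tabular}{c|cccc}
$\kappa$ & $0.1$ & $0.2$ & $0.3$ & $0.504$\\\hline
worst-case welfare & $1.496$ & $0.837$ & $0.411$ & $0$
\end{tabular}
\end{center}
A persistent paradox is possible exactly when $\kappa>0.170\ldots$, and the Braess ratio is unbounded exactly when $\kappa\ge0.452\ldots$.
\end{example}

\section{Worst-Case Social Impact}\label{sec:impact}
In this section we prove Theorem~\ref{thm:intro}, in a form that can also use a lower bound on the utility of an empty \forum. Fix $\beta$, $\kappa$ and numbers $0\le b<B<A$. Let $\mathcal I$ be the class of instances with these values of $\beta,\kappa,A,B$ and with $h(1)\ge b$. The choice $b=0$ imposes no condition and is the setting of Theorem~\ref{thm:intro}.

Consider a static market in which \llm offers scaled utility $a$ and \forum offers $H$. Its scaled welfare is
\[
w(a,H)=H+(a-H)\,\sigma(a-H).
\]
Training would attract an additional proportion $\sigma(A-H)-\sigma(a-H)$ of the users for one round. We keep the markets in which this gain does not exceed its cost:
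\[
F=\big\{(a,H)\in[0,A]\times[b,B]:\ \sigma(A-H)-\sigma(a-H)\le\kappa\big\},
\qquad W=\min_{(a,H)\in F}w(a,H).
\]
The set $F$ is compact and contains $(A,B)$, so the minimum exists and $0\le W\le A$. The next proposition evaluates it.

\begin{proposition}\label{prop:W}
For all parameters,
\begin{equation}\label{eq:Wlower}
W\ge\max\big\{b,\ -\ln(e^{-A}+\kappa e^{-b})\big\}-\ln2.
\end{equation}
If $b=0$, then with $\pi_H=\max\{\frac12,\sigma(A-H)-\kappa\}$ the following hold.
\begin{enumerate}
\item $W=\min_{0\le H\le B}\{H+\psi(\pi_H)\}$. In particular, $W=0$ if and only if $\kappa\ge\sigma(A)-\frac12$.
\item If $\kappa\ge\frac1{30}$, then $W=\psi(\pi_0)$.
\end{enumerate}
\end{proposition}

Optimal schemes never leave $F$ before the last round.

\begin{lemma}\label{lem:extra}
For every instance in $\mathcal I$, every optimal scheme and every $t<T$, we have $(g_t,h_t)\in F$.
\end{lemma}

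Lemma~\ref{lem:extra} does not yet bound the welfare, because users react with a delay. Writing $\Delta_t=p_{t+1}-p_t$, Equation~\eqref{eq:basic} gives
\begin{equation}\label{eq:lag}
\beta u_t=w(g_t,h_t)-\Delta_td_t.
\end{equation}
When the proportions oscillate, users arrive after \llm was good and leave after it was bad, and the terms $\Delta_td_t$ can add up to order $T$. Our main result says that the long-run welfare nevertheless stays at or above the static minimum.

\begin{theorem}\label{thm:main}
Suppose that $b=0$ or $\kappa\le\frac15$.
\begin{enumerate}
\item For every instance in $\mathcal I$, every $T$ and every optimal scheme $\x$,
\[
\beta U(\x)\ge TW-2A-2.
\]
\item For every $\varepsilon>0$ there are functions $R^c,R^s$ such that, for all $p_1$, $r$ and $c_m$, the resulting instance $I$ with $c_{train}=\kappa r$ lies in $\mathcal I$ and satisfies $\beta\Uhi(I)\le W+\varepsilon$. If $c_m\le r/4$, its optimal revenue is positive for all large $T$.
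\end{enumerate}
Consequently, $\inf_{\mathcal I}\Ulo=\inf_{\mathcal I}\Uhi=W/\beta$. The supremum of the Braess ratio over $\mathcal I$ is $B/W$, and $\mathcal I$ contains a persistent paradox if and only if $W<B$.
\end{theorem}

Here and below, a positive number divided by zero is $\infty$. Theorem~\ref{thm:intro} follows from the case $b=0$ and Proposition~\ref{prop:W}. Complete proofs of all statements are in the appendix.

\begin{sketch}{Theorem~\ref{thm:main}}
Take $b=0$. If the proportion falls in round $t$ and $d_t\ge0$, the delay helps users. If it falls and $d_t<0$, every user gets at least $g_t$, and we show that $g_t\ge W$.

Now suppose that the proportion rises from $p_t$. We look for another round $s$, earlier or later, in which it falls through the level $p_t$. In round $s$, \forum is no better than in round $t$. Lemma~\ref{lem:extra} for round $s$ then shows that the static market with proportion $p_t$ and forum utility $h_t$ belongs to $F$, and round $t$ is at least as good as that market. The rises for which no such $s$ exists cover disjoint subintervals of $[0,1]$, so their total effect is bounded.

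For the second part, we make both utility functions almost constant at a minimizer of $w$ and show that optimal schemes rarely train.
\end{sketch}

One consequence is that a better model need not protect its users. For $b=0$ and $\kappa<\frac12$, Proposition~\ref{prop:W} gives $W\le\psi(1-\kappa)$ for every $A$. Thus, if
\[
(1-\kappa)\ln\frac{1-\kappa}{\kappa}<\beta R^s(0),
\]
a persistent paradox is possible however large $R^c(0)$ is.

\subsection{Price of Anarchy}
For horizon $T$, let $\mathrm{PoA}_T(I)=\max_{\x}U(\x)/\min_{\x\in\mathcal X_T}U(\x)$. It is unbounded when $\beta=\infty$ is allowed \cite[Proposition~3]{TB}. For finite $\beta$ we obtain the following.

\begin{corollary}\label{cor:poa}
If $b=0$ or $\kappa\le\frac15$, then
\[
\frac{\max\{A/2,\ A-1/e\}}{W}\ \le\ \sup_{I\in\mathcal I}\limsup_{T\to\infty}\mathrm{PoA}_T(I)\ \le\ \frac AW.
\]
For $b=0$, this supremum is finite if and only if $\kappa<\sigma(A)-\frac12$.
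\end{corollary}

\section{Social Impact for Given Utility Functions}\label{sec:given}
The instances that match Theorem~\ref{thm:main} have a forum whose utility drops quickly and then levels off. In this section we show that the paradox does not depend on that shape. We first fix $R^s$, and then fix $R^c$ as well.

\subsection{A Given Forum}

\begin{theorem}\label{thm:forum}
Let $R^s$ be $L$-Lipschitz, and let $L_0\ge0$ satisfy $R^s(p)\ge R^s(1)+L_0(1-p)$ for all $p$. Fix $\beta$, $\kappa$ and a value $R^c(0)>R^s(0)$.
\begin{enumerate}
\item If $R^s(1)=0$ or $\kappa\le\frac15$, then every instance $I$ with these data satisfies
\[
\Ulo(I)\ge\min\Big\{R^c(0),\ R^s(1)+\frac{\ln(1+\beta L_0+1/\kappa)}\beta\Big\}-\frac4\beta.
\]
\item Suppose that
\[
R^s(1)+\frac{1+\ln(1+\beta L+1/\kappa)}\beta<\rho<R^s(0).
\]
Then there is an instance with these data and $p_1=1$ in which, for every $T$, the unique optimal scheme is $\x^0$, and both platforms give utility less than $\rho$ in every round $t\ge2$.
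\end{enumerate}
\end{theorem}

When both parts apply and $L_0>0$, they determine the worst-case welfare up to $(5+\ln(L/L_0))/\beta$. In the second part, every user is worse off in every round after the first, whichever platform they choose.

\begin{sketch}{Theorem~\ref{thm:forum}}
To hold \forum to a small proportion $y$ of the users, \llm needs scaled utility about $h(1-y)+\ln(1/y)$. For a forum of slope $L$, this is smallest at $y=1/(\beta L)$. In addition, training pays off once $y$ is well above $\kappa$. A potential function turns these two constraints into the lower bound. For the second part, we keep $y$ below both scales. The dynamics then contract, and each training wins less than it costs.
\end{sketch}

\begin{corollary}\label{cor:linear}
Let $R^s(p)=1-p$, fix $R^c(0)>1$, and put $\Lambda=\ln(1+\beta+1/\kappa)$. If $4<\Lambda<\beta-1$, the supremum of the Braess ratio over $R^c$ and $p_1$ lies between $\beta/(\Lambda+1)$ and $\beta/(\Lambda-4)$. For every fixed $\kappa>0$, it is $(1+o(1))\beta/\ln\beta$ as $\beta\to\infty$.
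\end{corollary}

\subsection{A Given Instance}
Now fix $R^c$, $R^s$, $\kappa$ and $p_1$, and let $I_\beta$ be the instance with sensitivity $\beta$. Let $k\in\{1,2,\dots,\infty\}$ be the number of ages $j\ge0$ with $R^c(j)>R^s(1)$. This is the number of rounds for which a trained model beats an empty forum. Put
\[
Q=\frac1k\sum_{j=0}^{k-1}R^c(j)\quad\text{if }k<\infty,
\qquad
Q=\lim_{j\to\infty}R^c(j)\quad\text{if }k=\infty.
\]

\begin{theorem}\label{thm:instance}
Suppose that there are no ties, meaning that $\kappa\ne k$ and $R^c(j)\ne R^s(1)$ for every $j$. As $\beta\to\infty$, both $\Ulo(I_\beta)$ and $\Uhi(I_\beta)$ converge to $Q$ if $\kappa<k$, and to $R^s(0)$ if $\kappa>k$. In particular, the limiting loss per round is positive if and only if $\kappa<k$ and $Q<R^s(0)$.
\end{theorem}

\begin{example}
The two functions in Example~\ref{ex} have $k=\infty$ and $Q=0$. Their long-run welfare therefore tends to zero as $\beta\to\infty$, for every fixed positive training cost.

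Improving \llm can also lower welfare by an arbitrary factor. Let $0<\varepsilon<\frac14$, $R^s(p)=1-(1-2\varepsilon)p$, $\kappa=\frac12$ and $R^c(0)=2$. If $R^c(j)=\varepsilon/j$ for $j\ge1$, then $k=1$ and the limiting welfare is $2$. For the more durable model $R^c(j)=3\varepsilon+\varepsilon/j$, we have $k=\infty$ and the limiting welfare is $3\varepsilon$. A non-monotone effect of AI quality arises through a different mechanism in \cite{AKO}.
\end{example}

\section{Regulating Training Costs}\label{sec:reg}
The regulator of \cite{TB} knows both utility functions and limits the time between trainings. We consider one who knows $r$, $c_{train}$, $\beta$ and the two peak utilities, but not the shapes of the functions. It pays part of the cost of each training, so that \llm faces a relative cost $\kappa>0$ of the regulator's choosing. As before, welfare counts user utility only.

Theorem~\ref{thm:main} with $b=0$ gives this regulator an exact test: the subsidy rules out every persistent paradox if and only if $W\ge B$. In that case, users lose at most $2R^c(0)+2/\beta$ in total, at any horizon. If $W>B$, every optimal scheme is socially beneficial once $T\ge(2A+2)/(W-B)$. Sometimes no subsidy passes the test. Indeed, $(A,0)\in F$ for every $\kappa$, so $W<B$ whenever $A\sigma(A)<B$.

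If the regulator also knows \forum, the required cost is governed by the total size of the network effect.

\begin{corollary}\label{cor:reg}
Fix a Lipschitz function $R^s$ and a value $R^c(0)>R^s(0)$, and let $G=R^s(0)-R^s(1)$. For all sufficiently large $\beta$:
\begin{itemize}
\item If $\kappa\le\frac13e^{-\beta G}$, then in every instance with these data, every optimal scheme is socially beneficial for all large $T$.
\item If $\kappa\ge3e^{-\beta G}$, then some instance with these data has a persistent paradox.
\end{itemize}
\end{corollary}

Thus, when users are very responsive, a subsidy protects them against every $R^c$ only if it leaves \llm an exponentially small cost.

\section{Discussion and Future Work}
We determined the worst-case long-run welfare in the model of \cite{TB} as a function of four parameters, and with it the exact region in which a persistent paradox is possible. We also showed that the loss remains large for a linear forum and responsive users.

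Several questions remain open. When an empty forum is guaranteed a positive utility and $\kappa>\frac15$, our bound for $b=0$ still applies, but we have not determined how much the guarantee improves it. For a given forum, our bounds are not exact, and Theorem~\ref{thm:instance} concerns only the limit of large $\beta$. Finally, Lemma~\ref{lem:extra} uses the fact that an extra training never costs \llm future users. This may fail if its quality depends on data produced by \forum, as in \cite{TB2}, so that setting calls for a different argument.

\appendix

\section{Proofs Omitted from Section~\ref{sec:impact}}
We begin with a property of $F$.

\begin{lemma}\label{lem:diag}
Let $b=0$. If $(a,H)\in F$ and $a<H$, then $(a,a)\in F$, and so $W\le w(a,a)=a\le w(a,H)$.
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:diag}}
We have $0\le a<H\le B<A$. The function $\sigma'$ is even and decreases on $[0,\infty)$. Therefore
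\[
\sigma(A-a)-\sigma(A-H)=\int_{A-H}^{A-a}\sigma'\le\int_0^{H-a}\sigma'=\sigma(0)-\sigma(a-H).
\]
Rearranging gives $\sigma(A-a)-\sigma(0)\le\sigma(A-H)-\sigma(a-H)\le\kappa$, so $(a,a)\in F$. Finally, $w(a,H)$ is a convex combination of $a$ and $H$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:W}}
Let $(a,H)\in F$ and $y=1-\sigma(a-H)$. Then $y\le\sigma(H-A)+\kappa\le e^{H-A}+\kappa$. Since the binary entropy is at most $\ln2$,
\[
w(a,H)=H+\psi(1-y)=H+\ln\frac1y+y\ln y+(1-y)\ln(1-y)\ge H+\ln\frac1y-\ln2.
\]
Now $H+\ln(1/y)$ is at least $H$ and at least $-\ln(e^{-A}+\kappa e^{-H})$. As $H\ge b$, Inequality~\eqref{eq:Wlower} follows.

Let $b=0$. By Lemma~\ref{lem:diag}, we may minimize over pairs with $a\ge H$. For fixed $H$, the feasible values of $\sigma(a-H)$ with $a\ge H$ form the interval $[\pi_H,\sigma(A-H)]$. The function $\psi$ is strictly increasing on $[\frac12,1)$ and vanishes at $\frac12$. This proves the first item.

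For the second item, we show that the continuous function $f(H)=H+\psi(\pi_H)$ is increasing. Where $\pi_H=\frac12$, it equals $H$. Elsewhere, put $y=1-\pi_H\in(\kappa,\frac12)$. Then
\[
f'(H)=1-\psi'(\pi_H)(1+\kappa-y)(y-\kappa),
\qquad
0<\psi'(\pi_H)=\ell(1-y)+\frac1y\le\frac{1+1/e}y,
\]
where we used $\ln z\le z/e$. By the AM--GM inequality and $\kappa\ge\frac1{30}$,
\[
\frac{(1+\kappa-y)(y-\kappa)}y=1+2\kappa-y-\frac{\kappa(1+\kappa)}y\le\big(\sqrt{1+\kappa}-\sqrt\kappa\big)^2<0.7.
\]
Since $0.7(1+1/e)<1$, we get $f'(H)>0$.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:extra}}
Clearly $(g_t,h_t)\in[0,A]\times[b,B]$. If $x_t=1$, then $g_t=A$ and we are done. Otherwise, let $\x'$ be $\x$ with a training added in round $t$. Every age under $\x'$ is at most the corresponding age under $\x$. Since $g$ and $h$ are decreasing, induction on $s$ gives $p_s(\x')\ge p_s(\x)$ for all $s$. Moreover, $p_t(\x')=p_t(\x)$, so $p_{t+1}(\x')=\sigma(A-h_t)$. As $t+1\le T$ and $\x$ is optimal,
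\[
\kappa\ge\sum_{s=1}^T\big(p_s(\x')-p_s(\x)\big)\ge\sigma(A-h_t)-\sigma(g_t-h_t).\qedhere
\]
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}, Part 1}
Let $\mu=0$ if $b=0$, and $\mu=1$ otherwise. If $b>0$, then $\kappa\le\frac15$, and Lemma~\ref{lem:extra} together with $h_t<A$ gives
\begin{equation}\label{eq:share}
p_{t+1}>\tfrac3{10}\quad\text{and}\quad d_t>\ell(\tfrac3{10})>-1\qquad\text{for all }t<T.
\end{equation}
We divide the rounds $t<T$ into three cases. In the first two we prove
\begin{equation}\label{eq:round}
\beta u_t\ge W+\mu\Delta_t.
\end{equation}

\medskip\noindent\textbf{Case 1: $\Delta_t\le0$.}
By Lemma~\ref{lem:extra}, $w(g_t,h_t)\ge W$. If $d_t\ge0$, Equation~\eqref{eq:lag} gives $\beta u_t\ge W$. If $d_t<0$ and $b>0$, then \eqref{eq:lag} and \eqref{eq:share} give $\beta u_t\ge W+\Delta_t$. If $d_t<0$ and $b=0$, then $\beta u_t\ge\min\{g_t,h_t\}=g_t\ge W$ by Lemma~\ref{lem:diag}. Each of these implies \eqref{eq:round}.

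\medskip\noindent\textbf{Case 2: $\Delta_t>0$, and some round $s<T$ satisfies $p_s\ge p_t\ge p_{s+1}$.}
Then $0<p_t<1$ and $h_s\le h_t$. Put $a=h_t+\ell(p_t)$, so that $\sigma(a-h_t)=p_t$. We have
\[
0\le g_s=h_s+\ell(p_{s+1})\le a\le h_t+\ell(p_{t+1})=g_t\le A.
\]
Lemma~\ref{lem:extra}, applied to round $s$, gives
\[
\sigma(A-h_t)\le\sigma(A-h_s)\le p_{s+1}+\kappa\le p_t+\kappa.
\]
Hence $(a,h_t)\in F$. Using $\ell'\ge4$,
\[
\beta u_t=h_t+p_t\ell(p_{t+1})=w(a,h_t)+p_t\big(\ell(p_{t+1})-\ell(p_t)\big)\ge W+4p_t\Delta_t.
\]
This proves \eqref{eq:round} if $b=0$. If $b>0$, it suffices to note that $p_t\ge p_{s+1}>\frac3{10}$.

\medskip\noindent\textbf{Case 3: $\Delta_t>0$, and there is no such $s$.}
Let $E$ be the set of these rounds. For $t\in E$, Equation~\eqref{eq:lag}, Lemma~\ref{lem:extra} and $d_t\le A$ give
\[
\beta u_t\ge W-A\Delta_t=W+\mu\Delta_t-(A+\mu)\Delta_t.
\]
We claim that $p_j<p_t$ for all $j<t$. Otherwise, the largest $j<t$ with $p_j\ge p_t$ satisfies $p_{j+1}\le p_t$, and we could take $s=j$. It follows that $p_{t+1}\le p_{t'}$ whenever $t<t'$ both lie in $E$. The intervals $(p_t,p_{t+1})$ with $t\in E$ are therefore disjoint, and $\sum_{t\in E}\Delta_t\le1$.

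\medskip
Summing over $t<T$, and using $u_T\ge0$ and $W\le A$, we obtain
\[
\beta U(\x)\ge(T-1)W+\mu(p_T-p_1)-(A+\mu)\ge TW-2A-2.\qedhere
\]
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}, Part 2}
The proof has four steps.

\medskip\noindent\textbf{Step 1: An interior point.}
Some minimizer $(a,H)$ of $w$ on $F$ has $\sigma(a-H)>\frac3{10}$. For $b=0$ this follows from Lemma~\ref{lem:diag}, and for $\kappa\le\frac15$ it holds throughout $F$. If $a<A$, increase $a$ slightly, and if $a=A$, decrease it slightly. In both cases the inequality defining $F$ is then strict. After also perturbing $H$, we have $0<a<A$ and $b<H<B$ such that, with $\pi=\sigma(a-H)$,
\[
w(a,H)<W+\varepsilon/2,\qquad \pi>\tfrac3{10},\qquad \sigma(A-H)-\kappa<\pi.
\]
Put $a_0=\frac12\min\{a,B\}$ and
\[
\eta=\pi-\max\{\sigma(A-H)-\kappa,\ \sigma(a_0-H)\}>0.
\]

\medskip\noindent\textbf{Step 2: The instance.}
Let $0<\delta<\min\{a/2,B-H\}$ and let $K$ be a positive integer. Choose a strictly decreasing sequence $g$ with
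\[
g(0)=A,\qquad g(j)\in[a-\delta,a]\ \text{ for }1\le j\le K,\qquad g(j)\in(0,a_0]\ \text{ for }j>K.
\]
Choose a strictly decreasing differentiable function $h$ with $h(0)=B$, $h(1)=b$, and $H\le h\le H+\delta$ on $[\sigma(-B),\sigma(A)]\subset(0,1)$. These functions satisfy the assumptions of Section~\ref{sec:model}. Since $-B\le d_t\le A$ always holds, every scheme has $h_t\in[H,H+\delta]$ for all $t\ge2$.

\medskip\noindent\textbf{Step 3: Most rounds are regular.}
Call a round $t\ge2$ \emph{regular} if $1\le\gamma_t\le K$. Let $z_t=p_{t+1}-\kappa x_t$, so that
\[
\sum_{t=1}^T(p_t-\kappa x_t)=p_1+z_1-p_{T+1}+\sum_{t=2}^Tz_t.
\]
The term $p_1+z_1$ is the same for all schemes. In a regular round, $z_t\le\pi$. In any other round $t\ge2$, either $x_t=1$ or $g_t\le a_0$, so $z_t\le\pi-\eta$.

The $K$-cyclic scheme has $p_{t+1}\ge\sigma(a-H-2\delta)\ge\pi-\delta/2$ for $t\ge2$, and it trains at most $T/K$ times after round $1$. Let $N$ be the number of rounds $t\ge2$ that are not regular under an optimal scheme. Comparing the two schemes gives
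\[
\eta N\le T\delta/2+\kappa T/K+1.
\]

\medskip\noindent\textbf{Step 4: Welfare and revenue.}
If rounds $t-1$ and $t$ are both regular, then $|p_t-\pi|\le\delta/2$, and
\[
\beta u_t\le p_ta+(1-p_t)(H+\delta)\le w(a,H)+\delta+A\delta/2.
\]
There are at most $2N+2$ other rounds, each with $\beta u_t\le A$. Therefore
\[
\beta\Uhi(I)\le w(a,H)+\delta+\frac{A\delta}2+\frac{2A}\eta\Big(\frac\delta2+\frac\kappa K\Big).
\]
Since $\eta$ does not depend on $\delta$ or $K$, the right-hand side is at most $W+\varepsilon$ for small $\delta$ and large $K$. We may also require $\pi-\delta/2-\kappa/K>\frac14$. The revenue of the $K$-cyclic scheme is at least $r(\pi-\delta/2-\kappa/K)-c_m-O(1/T)$, which is then positive for $c_m\le r/4$ and large $T$.

The final assertions of the theorem follow from the two parts and $\Ulo\le\Uhi$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:poa}}
The upper bound follows from $\beta u_t\le A$ and Part 1 of Theorem~\ref{thm:main}. For the lower bound, take the instance constructed in Part 2 and the scheme that trains in every round. For $t\ge3$ it has $p_t\ge\sigma(A-H)-\delta/4$, and thus
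\[
\beta u_t\ge H+p_t(A-H)\ge A-(A-H)\sigma(H-A)-A\delta/4.
\]
For $z\ge0$ we have $z\sigma(-z)\le\min\{z/2,1/e\}$. Letting $\varepsilon$ and $\delta$ tend to zero proves the bound. The last assertion follows from Proposition~\ref{prop:W}.
\end{proofof}

\section{Proofs Omitted from Section~\ref{sec:given}}

\begin{proofof}{Theorem~\ref{thm:forum}, Part 1}
Let $b=h(1)$ and $\lambda=\beta L_0$. Theorem~\ref{thm:main} and Inequality~\eqref{eq:Wlower} give
\begin{equation}\label{eq:first}
\beta\Ulo(I)\ge b+\max\big\{0,\ \min\{A-b,\ln(1/\kappa)\}\big\}-2\ln2.
\end{equation}
We will show that, if $\lambda>1$, then also
\begin{equation}\label{eq:second}
\beta\Ulo(I)\ge b+\ln\lambda-2.
\end{equation}
These two bounds imply the claim, because $\max\{1,\lambda,1/\kappa\}\ge(1+\lambda+1/\kappa)/3$ and $2+\ln3<4$.

Let $\lambda>1$ and $M=\ln\lambda\in(0,\lambda/e]$. Define a bounded function on $(0,1)$ by
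\[
\Phi(p)=\begin{cases}\min\{\ell(p),M\}&p\ge\frac3{10},\\ 1-M&p<\frac3{10}.\end{cases}
\]
Inequality~\eqref{eq:second} follows by summation once we show that every optimal scheme satisfies
\begin{equation}\label{eq:potential}
\beta u_t\ge b+M-2+\Phi(p_{t+1})-\Phi(p_t)\qquad\text{for }2\le t<T.
\end{equation}

Suppose first that $p_t,p_{t+1}\ge\frac3{10}$, and let $y=1-p_t$. Then $h_t\ge b+\lambda y$ and $p_td_t\ge p_t\Phi(p_{t+1})\ge\Phi(p_{t+1})-yM$. So it suffices to show that
\[
(\lambda-M)y+\Phi(p_t)\ge M-2.
\]
This is clear if $\Phi(p_t)=M$. Otherwise $\Phi(p_t)=\ln p_t+\ln(1/y)$. Since $cy+\ln(1/y)\ge1+\ln c$ for $c>0$, the left-hand side is at least
\[
1+\ln(\lambda-M)+\ln\tfrac3{10}\ge M+1+\ln(1-1/e)+\ln\tfrac3{10}>M-1.
\]

By \eqref{eq:share}, the remaining cases occur only if $b=0$. If $p_t\ge\frac3{10}>p_{t+1}$, the right-hand side of \eqref{eq:potential} is $-1-\Phi(p_t)<0$. If $p_t<\frac3{10}$, it is at most $\max\{3M-3,M-2\}$. The inequality $\ln\lambda\le1+\lambda/e^2$ bounds this by $3\lambda/e^2$, whereas
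\[
\beta u_t\ge(1-p_t)h_t\ge0.49\lambda>3\lambda/e^2.\qedhere
\]
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:forum}, Part 2}
Let
\[
b=h(1),\qquad\lambda=\beta L,\qquad Y=\frac1{1+\lambda+1/\kappa},\qquad a=b+1+\ln\frac1Y.
\]
By assumption, $a<\beta\rho<B$. Choose $0<\varepsilon<\min\{\kappa,\beta\rho-a\}$, and let $g(0)=A$ and $g(j)=a+\varepsilon2^{-j}$ for $j\ge1$. This sequence is strictly decreasing and $g(1)<B$.

Under every scheme, $1-p_t\le Y$ for all $t$. Indeed, $p_1=1$, and $1-p_t\le Y$ implies
\[
h_t\le b+\lambda Y\le b+1,\qquad d_t\ge\ln(1/Y),\qquad1-p_{t+1}\le e^{-d_t}\le Y.
\]
In particular, under $\x^0$ both $g_t$ and $h_t$ are less than $\beta\rho$ for $t\ge2$.

It remains to show that $\x^0$ is the unique optimal scheme. Let $\x$ train $N\ge1$ times after round $1$, and put $D_t=|p_t(\x)-p_t(\x^0)|$. Then $D_1=D_2=0$. Consider $t\ge2$. If $x_t=1$, then $D_{t+1}\le Y$. If $x_t=0$, we use $\sigma'\le Y$ on $[\ln(1/Y),\infty)$ to obtain
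\[
D_{t+1}\le Y(\lambda D_t+e_t),\qquad\text{where }e_t=g(\gamma_t(\x))-g(t-1)\ge0.
\]
We have $e_t=0$ before the first additional training, and $e_t\le\varepsilon2^{-\gamma_t(\x)}$ afterwards. Hence the $e_t$ of the rounds without training add up to at most $N\varepsilon$. The sum $S=\sum_{t=1}^TD_t$ therefore satisfies $S\le\lambda YS+NY(1+\varepsilon)$, and
\[
S\le\frac{NY(1+\varepsilon)}{1-\lambda Y}=N\kappa\,\frac{1+\varepsilon}{1+\kappa}<N\kappa.
\]
Thus $V(\x)<V(\x^0)$.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:linear}}
Apply Theorem~\ref{thm:forum} with $L=L_0=1$ and $R^s(1)=0$. Since $\Lambda/\beta<1<R^c(0)$, Part 1 gives $\Ulo\ge(\Lambda-4)/\beta$. In Part 2, let $\rho$ decrease to $(\Lambda+1)/\beta$. For fixed $\kappa$, we have $\Lambda=\ln\beta+o(1)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:instance}}
Call a nonnegative quantity $Z(\x)$ \emph{negligible} if
\[
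\lim_{\beta\to\infty}\limsup_{T\to\infty}\max_{\x\in\mathcal X_T}Z(\x)/T=0.
\]
Let $N$ denote the number of trainings. We will use the bound $|u_t-R^c(\gamma_t)|\le(1-p_t)R^c(0)$.

Fix a positive integer $K\le k$. By continuity of $R^s$, there are $m,\delta_0>0$, independent of $\beta$, such that $R^c(0)\ge R^s(0)+m$ and $R^c(K-1)\ge R^s(1-\delta_0)+m$. Take $\beta$ so large that $\delta=e^{-\beta m}\le\delta_0$. Under every scheme,
\begin{equation}\label{eq:high}
\gamma_t<K\quad\Longrightarrow\quad p_{t+1}\ge1-\delta.
\end{equation}
Indeed, if $\gamma_t=0$, then $d_t\ge\beta m$. If $0<\gamma_t<K$, then $p_t\ge1-\delta$ by induction, and again $d_t\ge\beta m$.

\medskip\noindent\textbf{Case 1: $k=\infty$.}
Comparing an optimal scheme with the $K$-cyclic scheme and using \eqref{eq:high} gives
\[
\sum_{t=1}^T(1-p_t)+\kappa N\le1+\delta T+\kappa(T/K+1).
\]
Since $K$ is arbitrary, both $N$ and $\sum_t(1-p_t)$ are negligible. For each $K$, at most $KN$ rounds have $\gamma_t<K$, and all other rounds have $Q\le R^c(\gamma_t)\le R^c(K)$. As $R^c(K)\to Q$, the sum $\sum_t|u_t-Q|$ is negligible.

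\medskip\noindent\textbf{Case 2: $k<\infty$.}
Take $K=k$. As there are no ties, we may decrease $m$ so that also $R^c(k)\le R^s(1)-m$. Then $\gamma_t\ge k$ implies $p_{t+1}\le\delta$.

Split the rounds into \emph{epochs}, each starting with a training and ending just before the next training or at round $T$. Let $n_1,\dots,n_N$ be their lengths, and put
\[
J(\x)=\sum_{i=1}^N\big(\min\{n_i,k\}-\kappa\big).
\]
Each $p_{t+1}$ is within $\delta$ of the indicator of $\gamma_t<k$. Hence $J(\x)$ is within $\delta T+1$ of $\sum_t(p_t-\kappa x_t)$, and every optimal scheme maximizes $J$ up to an error of $2\delta T+2$.

Suppose that $\kappa>k$. Then $J(\x)\le-(\kappa-k)N$ and $J(\x^0)\ge-\kappa$, so $N$ is negligible. All but at most $kN+1$ rounds have $p_t\le\delta$. By continuity of $R^s$ at $0$, the limiting welfare is $R^s(0)$.

Suppose that $\kappa<k$, and let $\nu=1-\kappa/k>0$. An epoch of length $n$ contributes $\nu n-\kappa(k-n)/k$ to $J$ if $n\le k$, and $\nu n-\nu(n-k)$ if $n\ge k$. Let $Z$ be the total length of the epochs with $n\ne k$. Then
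\[
J(\x)\le\nu T-\min\Big\{\frac\kappa{k^2},\frac\nu{k+1}\Big\}Z.
\]
The $k$-cyclic scheme has $J\ge\nu T-\kappa$, so $Z$ is negligible. By \eqref{eq:high}, at most $Z+1$ rounds have $p_t<1-\delta$. In every epoch of length $k$, the average of $R^c(\gamma_t)$ is $Q$. Hence $|U(\x)-TQ|$ is negligible.
\end{proofof}

\section{Proofs Omitted from Section~\ref{sec:reg}}

\begin{proofof}{Corollary~\ref{cor:reg}}
Let $b=\beta R^s(1)$, so that $B-b=\beta G$. Suppose that $\kappa\le\frac13e^{-\beta G}$. For large $\beta$, we have $\kappa\le\frac15$ and $e^{B-A}<\frac16$. Inequality~\eqref{eq:Wlower} then gives
\[
W\ge B-\ln\big(2e^{B-A}+\tfrac23\big)>B,
\]
and Part 1 of Theorem~\ref{thm:main} applies.

Suppose that $\kappa\ge3e^{-\beta G}$, and let $L$ be a Lipschitz constant of $R^s$. Since $\frac13<\frac1e$, for large $\beta$ we have
\[
1+\beta L+1/\kappa\le1+\beta L+\tfrac13e^{\beta G}<e^{\beta G-1}.
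\]
So some $\rho<R^s(0)$ satisfies the hypothesis of Part 2 of Theorem~\ref{thm:forum}, and the resulting instance has $\Uhi\le\rho$.
\end{proofof}

\end{document}
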